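\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tow}{\operatorname{tow}}

\begin{document}

\title{Optimal Buffer Sizes in a Many-Channel ON/OFF Downlink with Partial Channel Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a downlink with $n$ users, $n$ independent channels that are ON with probability $q$, and independent Bernoulli arrivals of rate $p<q$. Up to an additive constant, we find the smallest per-user buffer whose overflow probability vanishes as $n\to\infty$. If each channel report takes $K$ values, it is $(\log^* n-K)^+$ for the best fixed report rule and $(\log^* n)/K$ for the best adaptive one, where $\log^*$ is the iterated logarithm. If users report averages over subbands of $L$ channels, it is $1$ for $L\leqslant(1-\epsilon)\log_{1/q}n$ and $\log^* n\pm O(1)$ for $L\geqslant(1+\epsilon)\log_{1/q}n$. In the latter case, the MaxWeight and iterative MaxWeight policies of Mondal and Sharma need buffers of size $\Omega(L)$ and $\Omega(\sqrt{\log n})$, respectively.
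\end{abstract}

\section{Introduction}

Keeping queues short in a wireless downlink is harder than keeping them stable. MaxWeight scheduling \cite{tas} is throughput-optimal, but Bodas \emph{et al.} \cite{bod1}, \cite{bod2} showed that it makes poor use of small buffers when there are many channels. For $n$ users and $n$ ON/OFF channels, they gave iterative policies under which a buffer of \emph{constant} size overflows with probability exponentially small in $n$. The corresponding delay exponents were studied in \cite{lin}, and Ji \emph{et al.} \cite{ji} attained the optimal one with a throughput-optimal policy. These works let the scheduler see every channel state.

In practice, users send compressed reports, such as an average over each subband. Mondal and Sharma \cite{ms} modeled this situation and proved that two policies, MaxWeight (\emph{MW}) and iterative MaxWeight (\emph{iMW}), are throughput-optimal. They also bounded the mean delay of \emph{MW} and observed in simulations that \emph{iMW} can have shorter queues. We ask how much shorter the queues can be made, by changing either the policy or the report.

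Other work on partial information treats different performance measures. The throughput attainable with inaccurate estimates is studied in \cite{ouy}, and with limited multi-channel feedback in \cite{ying}. Large-buffer overflow exponents for a single server that samples some of the channels are found in \cite{gop}. The delay lower bound of Neely \cite{neely} comes from multi-rate transmission and not from missing information. We know of no earlier result that determines the buffer size needed in the many-channel regime under partial information.

Iterated logarithms are familiar in distributed computing. Lenzen and Wattenhofer \cite{lw} obtain $\log^* n$ bounds for parallel load balancing, and Grossman \emph{et al.} \cite{ghm} give an $O(\log^* n)$-round protocol for broadcast under erasures. From this literature we take the idea of spending exponentially more resources on each successive group of stragglers. That idea accounts for the case of no reports. The new part is the exact value of a report: we prove that each additional report value saves at most one exponentiation, whatever the report means, and that this saving is attainable.

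We prove the following for independent ON/OFF channels with ON probability $q$ and independent Bernoulli arrivals of rate $p$.
\begin{itemize}
\item With $K$-valued reports, every policy needs a buffer of size $\log^* n-K-O(1)$ if the report rule is fixed, and $(\log^* n)/K-O(1)$ if the rule may depend on the past.

\item For $p<q$, both bounds are attained up to an additive constant. For fixed rules, a throughput-optimal policy attains the bound in the time-average sense.

\item For every $p<1$, a fixed report with $\log^* n+O(1)$ values allows a buffer of one packet. Thus about $\log_2\log^* n$ report bits per user and slot are necessary and sufficient for this buffer size.

\item Subband averaging has a sharp threshold at subband size $L=\log_{1/q}n$. A constant factor below it, a buffer of one packet suffices. A constant factor above it, the optimal size for $p<q$ is $\log^* n\pm O(1)$, just as with no reports. There, \emph{iMW} needs $\Omega(\sqrt{\log n})$ and \emph{MW} needs $\Omega(L)$.
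\end{itemize}

Section 2 sets up the model. Section 3 gives the lower bound and an example, and Section 4 gives the matching policies. Section 5 treats subband averages, and Section 6 concludes. The proofs are in the appendices.

\section{System Model}

We use the model of \cite{ms} with $n$ users and $n$ ON/OFF channels. Fix $p,q\in(0,1)$. The channel states $X_{ij}(t)$ are Bernoulli$(q)$, the arrivals $A_i(t)$ are Bernoulli$(p)$, and all these variables are independent. We write $X_i(t)$ for the vector of channel states of user $i$, and $X_{iJ}=0$ when all channels in the set $J$ are OFF for that user.

In slot $t$, user $i$ sends a report $S_i(t)$ computed from $X_i(t)$ by a \emph{report rule} with finitely many values. The rule may be randomized, independently across users and slots, and different users may have different rules. A rule is \emph{$K$-ary} if it takes at most $K$ values, so $K=1$ means that there is no report. The rules are \emph{fixed} if they do not change with time, as in \cite{ms}. They are \emph{adaptive} if the base station chooses them at the start of each slot from the past.

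A \emph{policy} gives disjoint sets of channels $J_i(t)$ to the users. It may use the current reports, the entire past and its own randomness. In particular, acknowledgments are free and are not counted as reports. The queues start empty and satisfy
\begin{equation}\label{queue}
Q_i(t+1)=(Q_i(t)-\mu_i(t))^+ +A_i(t),\qquad \mu_i(t)=\sum_{j\in J_i(t)}X_{ij}(t).
\end{equation}
As in \cite{ms}, only the number of successful channels matters. Physically, this corresponds to erasure coding across the channels of a user. A \emph{scheme} consists of report rules and a policy for each $n$.

In this model, \emph{MW} gives channel $j$ to the user with the largest weight $Q_i\,\PP(X_{ij}=1\mid S_i)$. The policy \emph{iMW} treats the channels in order, using virtual queue lengths that start at $Q_i$. Whenever a user wins a channel with positive weight, its virtual queue length drops by one. Both policies break ties in favor of the lowest index.

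Let $\tow(0)=1$, $\tow(h+1)=e^{\tow(h)}$ and $\log^* n=\min\{h:\tow(h)\geqslant n\}$. For integers $b\geqslant1$, put
\[
H(b)=\begin{cases} b+K-1 & \text{for fixed $K$-ary rules,}\\ bK & \text{for adaptive $K$-ary rules,}\end{cases}
\]
and put $H(0)=0$. Constants, including the threshold implicit in ``large $n$'', depend only on $p$ and $q$, and in Section 5 also on $\epsilon$. They never depend on $K$, which may vary with $n$. The letter $C$ denotes an integer constant that may differ between statements.

For a sum $Z$ of independent indicators, we use the Chernoff bounds
\begin{equation}\label{chernoff}
\PP(Z<m/2)\leqslant e^{-m/8}\ \text{ if }\EE Z\geqslant m,\qquad
\PP(Z>2m)\leqslant e^{-m/3}\ \text{ if }\EE Z\leqslant m.
\end{equation}

\section{A Lower Bound for All Report Rules}

We measure a scheme by its longest queue.

\begin{defn}
A buffer size $b_n$ is \emph{sufficient} for a scheme if
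\[
\lim_{n\to\infty}\ \sup_t\ \PP\Big(\max_i Q_i(t)>b_n\Big)=0 .
\]
The \emph{optimal buffer size} of a class of schemes is $b_n\pm O(1)$ if, for some constant $C$, the size $b_n+C$ is sufficient for some scheme in the class and $b_n-C$ is sufficient for none.
\end{defn}

\begin{thm}\label{lower}
For all $p,q\in(0,1)$ there is a constant $C$ such that the following holds for large $n$. Let $K,b\geqslant1$ satisfy $H(b)\leqslant\log^* n-C$. Under any $K$-ary scheme and at any time $t\geqslant b$, with probability at least $1-e^{-\sqrt n}$,
\[
\#\{i:Q_i(t)\geqslant b\}\ \geqslant\ \frac{n}{\tow(H(b)+C)} .
\]
\end{thm}

\textbf{Proof} Given in Appendix A.

\medskip
In particular, if reports have bounded length, then every constant buffer overflows with probability tending to one, however light the load. The exponential decay of \cite{bod1}, \cite{bod2} is then impossible.

\subsection{An example}

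The following calculation shows why the number of report \emph{values} enters $H$. Let $q=1/2$, and suppose that a single user may occupy four channels on average. With no report, four channels fail together with probability $2^{-4}$.

Now let the user send one bit saying whether three designated channels are all OFF. If they are, it gets eight other channels. It occupies at most $3+8/8=4$ channels on average and fails with probability $2^{-11}$.

With three values, take disjoint blocks of $2$, $4$ and $64$ channels. The user asks for the first block that contains an ON channel, or for the last block if none does. It occupies at most $2+4/4+64/64=4$ channels on average and fails with probability $2^{-70}$.

Each new value thus pays for a block exponentially larger than the previous one. To use this in a network, we must resolve conflicts between users whose blocks overlap.

\section{Buffer-Optimal Policies}

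We begin by setting aside a small fraction of the channels. Given a constant $\delta>0$, let $D$ be a large integer constant. Put $d=\lceil4/q\rceil$, $h^*=\log^* n$, $u_1=D$ and $u_{l+1}=e^{u_l}$. For each \emph{level} $l=1,\ldots,h^*$, let
\[
x_l=\min\{u_l,n^{1/4}\},\qquad g_l=\lceil 6x_l\rceil .
\]
For large $n$ we have $x_1=D$. Since $u_l\geqslant\tow(l)$, we also have $x_{h^*}=n^{1/4}$.

Reserve disjoint \emph{bands} $W_l$ of $\lfloor n/x_l\rfloor$ channels. For large $D$ and $n$, their total size is at most $n(2/D+h^*n^{-1/4})\leqslant\delta n$.

\begin{lem}\label{blocks}
For large $D$ and $n$, each user $i$ can be assigned a \emph{block} $B_{il}\subset W_l$ of $dg_l$ channels at every level $l$, with the following property. Any set of at most $2n/x_l^3$ users can be given disjoint subsets of their own level-$l$ blocks, each of size $(d-1)g_l$.
\end{lem}

This follows from the standard random construction of lossless expanders, which we give in Appendix F. Call $B_{il}$ \emph{rich} in a slot if at least $2g_l$ of its channels are ON for user $i$, and \emph{poor} otherwise. If a block is rich, the subset supplied by Lemma \ref{blocks} contains at least $g_l$ ON channels. By \eqref{chernoff},
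\begin{equation}\label{poor}
\PP(B_{il}\text{ is poor})\leqslant e^{-3x_l},\qquad\text{and}\qquad e^{-3x_l}\leqslant x_{l+1}^{-3}\ \text{ for } l<h^* .
\end{equation}

\subsection{Ladder policy}

Assume $p<q$ and take $\delta=(q-p)/(4q)$. Slot $t$ \emph{clears} user $i$ if $\mu_i(t)\geqslant Q_i(t)$. The \emph{timer} $a_i(t)$ is $t-s$, where $s<t$ is the last slot that cleared $i$, and $a_i(0)=1$. Both $Q_i(t)$ and the age of the oldest packet of user $i$ are at most $a_i(t)$.

Let $R$ be the least $r$ with $H(r)\geqslant h^*$. For $1\leqslant r\leqslant R$, \emph{stage} $r$ consists of the levels $l$ with
\[
H(r-1)<l\leqslant l_r,\qquad\text{where } l_r=\min\{H(r),h^*\}.
\]
User $i$ is in stage $r$ when $a_i(t)=D+r$. Each slot proceeds as follows.
\begin{enumerate}
\item A user in stage $r$ \emph{requests} the first level of that stage at which its block is rich. If there is none, it requests level $l_r$.

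\item The base station marks each user independently with probability $1-2\delta$. If more than $(1-\delta)n$ users are marked, each user $i$ gets channel $i$ and step 3 is skipped. Otherwise the marked users, in order, get distinct channels outside the bands.

\item At each level $l$ with at most $2n/x_l^3$ requests, all requests are \emph{granted} using Lemma \ref{blocks}.
\end{enumerate}

A stage has at most $K$ levels, so the reports are $K$-ary. In the fixed case, only stage 1 can have more than one level. Every user then sends its stage-1 report in every slot, and the base station reads it only when that user is in stage 1. The rule is therefore fixed.

\begin{thm}\label{upper}
Let $p<q$. There is a constant $D$ such that, for large $n$ and every $K\geqslant1$, the fixed and adaptive ladder schemes satisfy $\sup_t\EE Q_i(t)<\infty$ and
\[
\PP(Q_i(t)>b+D)\ \leqslant\ \frac1{\tow(H(b))}+e^{-n^{1/5}}
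\]
for all $i$, $t$ and $b\geqslant1$. The same bound holds for the age of the oldest packet of user $i$.
\end{thm}

\textbf{Proof} Given in Appendix B.

\medskip
Taking the least $b$ with $H(b)>\log^* n$, summing over the users and comparing with Theorem \ref{lower} gives our main result.

\begin{cor}
Let $p<q$. The optimal buffer size is $(\log^* n-K)^+\pm O(1)$ for fixed $K$-ary schemes and $(\log^* n)/K\pm O(1)$ for adaptive $K$-ary schemes.
\end{cor}

Thus one adaptive bit halves the optimal buffer size, whereas any constant number of fixed bits changes it only by a constant.

\subsection{A throughput-optimal version}

For fixed rules, the stability region $\Lambda$ consists of the nonnegative vectors dominated by the mean service vector of some randomized policy that sees only the current reports. A policy is \emph{throughput-optimal} if the time-average expected backlog is finite for all \emph{i.i.d.} arrivals with finite second moments and mean in the interior of $\Lambda$.

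As in \cite{ji}, we obtain this property by combining two policies. The \emph{hybrid} policy runs \emph{MW} when $\sum_iQ_i(t)>n^6$, and the ladder policy otherwise.

\begin{thm}\label{hybrid}
Let $p<q$ and let $n$ be large. Take either the fixed $K$-ary ladder scheme, or the $K=1$ ladder policy together with arbitrary fixed rules. The hybrid policy is throughput-optimal for the rules in use. Under Bernoulli$(p)$ arrivals, if $H(b)\geqslant\log^* n$, then
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\PP\Big(\max_iQ_i(t)>b+D\Big)=O(1/n).
\]
\end{thm}

\textbf{Proof} Given in Appendix C.

\subsection{A buffer of one packet}

Since $Q_i(t)$ includes the latest arrival, a buffer of one packet is the least possible even with perfect information.

\begin{thm}\label{one}
For all $p,q\in(0,1)$, there is a fixed scheme with $K\leqslant\log^* n+C$ for which buffer size $1$ is sufficient.
\end{thm}

\textbf{Proof} Given in Appendix D.

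\medskip
By Theorem \ref{lower} with $b=2$, this value of $K$ is optimal for fixed schemes up to an additive constant.

\section{Subband-Averaged Reports}

We now turn to the reports that motivated \cite{ms}. Split the channels into subbands of size $L$, where $L=L_n$ divides $n$. Each user reports its number of ON channels in every subband. The ON/OFF simulation in \cite{ms} uses a single subband. Put $L^*=\ln n/\ln(1/q)$.

\begin{thm}\label{subband}
Fix $p,q,\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $L\leqslant(1-\epsilon)L^*$, then buffer size $1$ is sufficient for some policy.
\item[(b)] If $L\geqslant(1+\epsilon)L^*$, there are constants $c,C>0$ such that, with probability tending to one uniformly in $t\geqslant n$,
\[
\max_iQ_i(t)\ \geqslant\ \begin{cases}\log^* n-C&\text{under any given policy,}\\ c\sqrt{\ln n}&\text{under iMW,}\\ cL&\text{under MW.}\end{cases}
\]
If also $p<q$, the optimal buffer size is $\log^* n\pm O(1)$.
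\end{enumerate}
\end{thm}

\textbf{Proof} Given in Appendix E.

\medskip
For a single subband and $p<q$, \emph{MW} thus needs a buffer of size $\Omega(n)$ and \emph{iMW} needs $\Omega(\sqrt{\log n})$. These can be improved to $\log^* n+O(1)$, and no further. By Theorem \ref{hybrid}, the improvement is available in the time-average sense with no loss of throughput.

The choice of report matters much more than its length. For $L$ near $2L^*$, averaging uses $\Omega(n/\log n)$ bits per user and still needs unbounded buffers. The report of Theorem \ref{one} uses about $\log_2\log^* n$ bits and needs a buffer of one packet.

\section{Conclusions}

For a symmetric ON/OFF downlink with $p<q$, we have found the optimal buffer size within an additive constant, both for $K$-ary reports and for subband averages away from their threshold. These are scaling results. Our constants are large and $\log^* n$ is small at every practical $n$, so we make no claim about numerical gains in small systems. Matching upper bounds for general $K$ when $p\geqslant q$, and the behavior at $L=(1+o(1))L^*$, are not settled here.

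\section*{Appendix A}

\textbf{Proof of Theorem \ref{lower}:}

Call the rule of user $i$ \emph{$y$-opaque} if there is a set $E$ of report values with $\PP(S_i\in E)\geqslant1/(2y)$ such that
\[
\PP(X_{iJ}=0\mid S_i=s)\geqslant e^{-y^5}\qquad\text{for all $s\in E$ and all $J$ with $|J|\leqslant y^3$.}
\]
Choose a constant $y_0\geqslant16$ such that every $y\geqslant y_0$ satisfies
\begin{equation}\label{y0}
e^{-y^5}+e^{-y^6}<(1-q)^{2y^4},\qquad pe^{-y^5}\geqslant32y^2e^{-y^6}.
\end{equation}
Define $y_{h+1}=\exp(y_h^6)$, and note that $y_{h+1}\geqslant8y_h^2$. The numbers $z_h=7y_h^6$ satisfy $z_{h+1}\leqslant e^{z_h}$. Hence $y_h\leqslant\tow(h+C_0)$ for some constant $C_0$.

\begin{lem}\label{scales}
A $K$-ary rule is $y_h$-opaque for all but at most $K-1$ indices $h\geqslant0$.
\end{lem}

\begin{proof}
Number the report values so that their probabilities satisfy $\pi_1\geqslant\cdots\geqslant\pi_K$, and let $\sigma_m=\sum_{s>m}\pi_s$. The intervals $(1/y_{h+1},1/y_h]$ are disjoint and contain neither $\sigma_0=1$ nor $\sigma_K=0$. So all but at most $K-1$ of them contain no $\sigma_m$. Take such an index $h$ and write $y=y_h$.

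Let $m$ be the least index with $\sigma_m\leqslant1/y$. Then $\sigma_m\leqslant e^{-y^6}$, and so $\pi_m=\sigma_{m-1}-\sigma_m\geqslant1/(2y)$. Each of the values $1,\ldots,m$ therefore has probability at least $1/(2y)$, and $m\leqslant2y$.

Suppose that the rule is not $y$-opaque. Taking $E=\{s\}$, we find for each $s\leqslant m$ a set $J_s$ with $|J_s|\leqslant y^3$ and $\PP(X_{iJ_s}=0\mid S_i=s)<e^{-y^5}$. The union $J$ of these sets has at most $2y^4$ channels. Thus
\[
(1-q)^{2y^4}\leqslant\PP(X_{iJ}=0)\leqslant\sum_{s\leqslant m}\pi_se^{-y^5}+\sigma_m\leqslant e^{-y^5}+e^{-y^6},
\]
which contradicts \eqref{y0}.
\end{proof}

\begin{lem}\label{slot}
Condition on the past at the start of a slot, including the choice of rules. Let $U$ be a set of at least $n/(2y_h)$ users whose rules are $y_h$-opaque. With probability at least $1-2\exp(-n/(4y_{h+1}))$, at least $n/y_{h+1}$ users of $U$ have $\mu_i=0$ and $A_i=1$ in this slot.
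\end{lem}

\begin{proof}
Write $y=y_h$. The reports are independent. By \eqref{chernoff}, at least $n/(8y^2)$ users of $U$ send a report in their own set $E$, except with probability $\exp(-n/(32y^2))\leqslant\exp(-n/(4y_{h+1}))$.

Now condition also on all reports and on the randomness of the policy. This fixes the sets $J_i$. The vectors $X_i$ remain independent, each with its conditional law given its own report.

At most $n/y^3\leqslant n/(16y^2)$ users get more than $y^3$ channels. Hence at least $n/(16y^2)$ users of $U$ independently have $\mu_i=0$ and $A_i=1$, each with probability at least $pe^{-y^5}$. By \eqref{y0}, the expected number that do so is at least $2n/y_{h+1}$. A second use of \eqref{chernoff} proves the lemma.
\end{proof}

We follow the slots $t-b,\ldots,t-1$, maintaining an index $h$ and a shrinking set $U$ with $|U|\geqslant n/y_h$. Initially $h=0$ and $U$ contains all users. In each slot we do the following.
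\begin{enumerate}
\item While fewer than half of the users in $U$ have a $y_h$-opaque rule in this slot, remove those who do and increase $h$ by one. Call each such step a \emph{skip}. It preserves $|U|\geqslant n/y_h$ because $y_{h+1}\geqslant2y_h$.
\item Apply Lemma \ref{slot} to the users of $U$ with $y_h$-opaque rules. If its conclusion fails, stop. Otherwise replace $U$ by the users it provides and increase $h$ by one.
\end{enumerate}

The set $U$ is never empty. Any user in it had a non-opaque rule at every skip so far, and the skips have distinct indices. By Lemma \ref{scales}, there are at most $K-1$ skips in each slot. If the rules are fixed, there are at most $K-1$ skips in total. In both cases $h$ never exceeds $H(b)$.

Take $C=C_0+3$. Then $y_{H(b)}\leqslant\tow(\log^* n-3)<\ln\ln n$. The procedure therefore stops early with probability at most $2b\exp(-n/(4\ln\ln n))$, which is at most $e^{-\sqrt n}$ for large $n$. Otherwise the final set has at least $n/\tow(H(b)+C)$ users. Each of them had an arrival and no service in $b$ consecutive slots, so $Q_i(t)\geqslant b$. \qed

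\section*{Appendix B}

\textbf{Proof of Theorem \ref{upper}:}

\textit{A geometric bound on the timer}: Let $V_i(t)=1$ if user $i$ is marked and its channel from step 2 is ON, and let $V_i(t)=0$ otherwise. That channel depends only on the marks. Hence the $V_i(t)$ are independent Bernoulli variables, independent of the arrivals, with mean $q'=(1-2\delta)q=(p+q)/2$. Also $\mu_i(t)\geqslant V_i(t)$.

If $a_i(t)=a\geqslant2$, then slot $t-a$ cleared user $i$ and the next $a-1$ slots did not. By \eqref{queue},
\begin{equation}\label{busy}
\sum_{\tau=t-a+1}^{t-1}\big(A_i(\tau-1)-V_i(\tau)\big)>0 .
\end{equation}
With $\gamma=(q'-p)^2/2$, Hoeffding's inequality gives
\begin{equation}\label{geom}
\PP(a_i(t)=a)\leqslant e^{-\gamma(a-1)} .
\end{equation}
This proves $\sup_t\EE Q_i(t)<\infty$. We take $D$ large enough that $e^{-\gamma D}\leqslant D^{-3}$ and $\sum_{a>D}e^{-\gamma(a-1)/2}\leqslant1$.

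\medskip
\textit{Requests are almost always granted}: No request is made until $t>D$. For such $t$, let $Z_1(t)$ be the set of users satisfying \eqref{busy} with $a=D+1$. For $l\geqslant2$, let $Z_l(t)$ be the set of users whose level-$(l-1)$ block is poor. Here the block is examined in slot $t$ if levels $l-1$ and $l$ belong to the same stage, and in slot $t-1$ otherwise.

By \eqref{poor} and the choice of $D$, users belong to $Z_l(t)$ independently, each with probability at most $x_l^{-3}$. Call slot $t$ \emph{regular} if at most $(1-\delta)n$ users are marked and $|Z_l(t)|\leqslant2n/x_l^3$ for every $l$. Since $n/x_l^3\geqslant n^{1/4}$,
\begin{equation}\label{irreg}
\PP(\text{slot $t$ is not regular})\leqslant e^{-2\delta^2n}+h^*e^{-n^{1/4}/3}.
\end{equation}

A user in stage $r$ that requests level $l$ has at most $D+r\leqslant D+l\leqslant g_l$ packets. A granted request for a rich block therefore clears it. Consequently:
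\begin{itemize}
\item[$(*)$] If a user in stage $r$ has its request granted and is not cleared, then its level-$l_r$ block is poor in that slot.
\end{itemize}

We claim that if slots $t-r+1,\ldots,t$ are regular, then all stage-$r$ requests in slot $t$ are granted. It suffices to show that every user requesting a level $l$ of stage $r$ lies in $Z_l(t)$. We use induction on $r$, and there are three cases.

If $l$ is not the first level of the stage, then the block at level $l-1$ is poor in slot $t$, by step 1. If $l=1$, then $a_i(t)=D+1$ and \eqref{busy} holds. If $l$ is the first level of a stage $r\geqslant2$, then the user was in stage $r-1$ in slot $t-1$ and was not cleared. Its request was granted by induction, so $(*)$ shows that its block at level $l_{r-1}=l-1$ was poor in slot $t-1$. This proves the claim.

\medskip
\textit{The tail bound}: Let $1\leqslant r\leqslant R$ and $a>D+r$. If $a_i(t)=a$, then user $i$ was in stage $r$ in slot $t'=t-a+D+r$ and was not cleared. By the claim and $(*)$, either one of the $r$ slots ending at $t'$ was not regular, or the level-$l_r$ block of $i$ was poor in slot $t'$. By \eqref{poor} and \eqref{irreg}, for large $n$,
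\begin{equation}\label{eta}
\PP(a_i(t)=a)\leqslant\eta_r,\qquad\text{where }\eta_r=e^{-3x_{l_r}}+e^{-n^{1/4}/4}.
\end{equation}
Taking the geometric mean of \eqref{geom} and \eqref{eta} and summing over $a$, we get
\[
\PP(a_i(t)>D+r)\leqslant\sqrt{\eta_r}\leqslant e^{-x_{l_r}}+e^{-n^{1/4}/8}.
\]
Given $b$, take $r=\min\{b,R\}$. If $x_{l_r}=n^{1/4}$, the right side is at most $e^{-n^{1/5}}$. Otherwise $l_r<h^*$, so $r=b$ and $x_{l_r}=u_{H(b)}\geqslant\tow(H(b))$. In both cases the stated bound holds for $a_i(t)$, and hence for the queue length and the age. \qed

\section*{Appendix C}

\textbf{Proof of Theorem \ref{hybrid}:}

Let $\Delta(t)$ be the expected increment of $\sum_iQ_i^2$ given the past, and let $\bar\mu_i(t)$ be the expected service given the past. For arrivals with means $\lambda_i$, squaring \eqref{queue} gives the usual drift bound (Lemma 1 of \cite{ms}):
\begin{equation}\label{drift}
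\Delta(t)\leqslant n^2+\sum_i\EE A_i^2+2\sum_iQ_i(t)\big(\lambda_i-\bar\mu_i(t)\big).
\end{equation}

Suppose that $(\lambda_i)$ is interior to $\Lambda$. Since \emph{MW} maximizes $\sum_iQ_i\bar\mu_i$, there are $B<\infty$ and $\kappa>0$ with $\Delta(t)\leqslant B-2\kappa\sum_iQ_i(t)$ in every \emph{MW} slot. In the other slots the total backlog is at most $n^6$, so the same inequality holds with a larger $B$. Summing over time proves throughput-optimality.

Now take Bernoulli$(p)$ arrivals. In a ladder slot, $\bar\mu_i\geqslant q'$ for every $i$. In an \emph{MW} slot, $\sum_iQ_i\bar\mu_i\geqslant q\sum_iQ_i$, by comparison with giving channel $i$ to user $i$. So \eqref{drift} bounds the time-average expected total backlog by $O(n^2)$.

Put $w=n^4$, and for $t\geqslant w$ let $G_t$ be the event $\sum_iQ_i(t-w)\leqslant n^3$. By Markov's inequality, the time-average probability that $G_t$ fails is $O(1/n)$. On $G_t$, the backlog is at most $n^3+n^5\leqslant n^6$ in slots $t-w,\ldots,t-1$, so all of them are ladder slots. We define the marks and the $V_i(\tau)$ in every slot, whether or not they are used.

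On $G_t$, the event $a_i(t)>w$ implies $n^3+\sum_{\tau=t-w}^{t-1}(A_i(\tau)-V_i(\tau))>0$. This has probability $e^{-\Omega(n^4)}$. For $D+R<a\leqslant w$, the proof of \eqref{eta} uses the policy only in slots after $t-a$, and so it gives $\PP(G_t,\ a_i(t)=a)\leqslant\eta_R$. Summing over $a$ and $i$,
\[
\PP\Big(G_t,\ \max_i a_i(t)>D+R\Big)\leqslant n\big(n^4\eta_R+e^{-\Omega(n^4)}\big)=o(1/n).
\]
Since $b\geqslant R$, the theorem follows. \qed

\section*{Appendix D}

\textbf{Proof of Theorem \ref{one}:}

We first reduce the problem to a single slot. Let $F$ contain each user independently with probability $p$, independently of the channels.

\begin{lem}\label{oneslot}
Fix the report rules and a constant $\delta>0$. Suppose that a procedure, given $F$ and the reports, allocates channels from a fixed set of size at most $(1-\delta)n$. Suppose that it gives every user in $F$ an ON channel, except with probability $\eta=o(1/n)$. Then buffer size $1$ is sufficient for some policy.
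\end{lem}

\begin{proof}
In slot $t\geqslant1$, run the procedure on $F=\{i:A_i(t-1)=1\}$, and let $\xi(t)$ indicate its failure. Give the channels outside the fixed set to distinct users chosen uniformly at random. Let $V_i(t)$ indicate that user $i$ gets an ON channel in this way, so that $\EE V_i(t)\geqslant\delta q$.

The leftover $Y_i(t)=(Q_i(t)-\mu_i(t))^+$ satisfies
\[
Y_i(t)\leqslant\big(Y_i(t-1)+\xi(t)-V_i(t)\big)^+,\qquad Y_i(0)=0.
\]
The pairs $(\xi(t),V_i(t))$ are \emph{i.i.d.} over time. So $Y_i$ is dominated by a reflected walk that steps up with probability at most $\eta$ and down with probability at least $\delta q-\eta$. Started from zero, this walk is dominated by its geometric stationary law. Hence $\PP(Y_i(t)>0)\leqslant\eta/(\delta q-\eta)$. Since $Q_i(t+1)\leqslant Y_i(t)+1$, a union bound completes the proof.
\end{proof}

Take $\delta=(1-p)/4$, and build the bands and blocks of Section 4 for this $\delta$. Let $W_0$ be a further set of $w=\lfloor(1-2\delta)n\rfloor$ channels. Except with exponentially small probability, $|F|\leqslant(p+\delta)n\leqslant\alpha w$ for a constant $\alpha<1$. Choose an integer $g\geqslant5$ with $e^2\alpha^{g-4}\leqslant1/2$. Then choose $k$ with $\PP(\mathrm{Binomial}(k,q)<g)\leqslant D^{-3}$.

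Each user has an ordered list of $k$ distinct channels in $W_0$. If at least $g$ of them are ON, it reports the first $g$ that are ON. Otherwise it requests the first level at which its block is rich, or level $h^*$ if there is none. This rule takes at most $2^k+h^*$ values.

By \eqref{poor}, users request level $l$ independently, each with probability at most $x_l^{-3}$. By \eqref{chernoff} and \eqref{poor}, with probability $1-O(n^{-2})$ every level $l$ has at most $2n/x_l^3$ requests and every top-level block is rich. Lemma \ref{blocks} then gives each requesting user an ON channel.

It remains to match the other users of $F$ to distinct reported channels. We use the counting argument familiar from $d$-ary cuckoo hashing \cite{fpss}. Draw the lists independently and uniformly. Condition on $F$, with $|F|\leqslant\alpha w$, and on which positions of each list are ON. The reported sets are then independent uniform $g$-subsets of $W_0$.

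By Hall's theorem, if there is no matching, then for some $s\leqslant\alpha w$ the sets of $s$ users lie within $s$ channels. This has probability at most
\[
\sum_{1\leqslant s\leqslant\alpha w}\binom ws^2\Big(\frac sw\Big)^{gs}
\leqslant\sum_{1\leqslant s\leqslant\alpha w}\Big[e^2\Big(\frac sw\Big)^{g-2}\Big]^s
\leqslant\sum_{s\geqslant1}2^{-s}\Big(\frac sw\Big)^2=O(n^{-2}).
\]
Averaged over the lists, the total failure probability is thus $O(n^{-2})$. We fix lists that do at least as well as the average and apply Lemma \ref{oneslot}. \qed

\section*{Appendix E}

\textbf{Proof of Theorem \ref{subband}:}

\textit{Short subbands}: Take $\delta=(1-p)/4$ and use the first $\lfloor(1-\delta)n/L\rfloor$ subbands. For large $n$, they contain at least $(p+2\delta)n$ channels. Treat the users of $F$ in order, giving each a free channel in a subband that it reported to be entirely ON.

If $|F|\leqslant(p+\delta)n$, then at every step at least $\delta n/L$ subbands have a free channel. These subbands do not depend on the report of the current user. Each is entirely ON for that user independently with probability $q^L\geqslant n^{\epsilon-1}$. The procedure therefore fails with probability at most $e^{-2\delta^2n}+n\exp(-\delta n^\epsilon/L)=o(1/n)$. Lemma \ref{oneslot} gives (a).

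\medskip
\textit{Long subbands, any policy}: Let
\[
I(\theta)=(1-\theta)\ln\frac{1-\theta}q+\theta\ln\frac\theta{1-q}.
\]
Since $I(\theta)\to\ln(1/q)$ as $\theta\to0$, we can fix $\theta\in(0,1-q)$ with $(1+\epsilon)I(\theta)\geqslant\ln(1/q)$. For a given user, a subband has fewer than $\theta L$ OFF channels with probability at most $e^{-LI(\theta)}\leqslant1/n$.

Let $E$ be the set of reports in which every subband has at least $\theta L$ OFF channels. Then $\PP(S_i\in E)\geqslant1-1/L\geqslant1/2$. Given the report, the OFF positions are uniform within each subband and independent across subbands. Revealing channels one at a time gives
\begin{equation}\label{post}
\PP(X_{iJ}=0\mid S_i=s)\geqslant(\theta/2)^{|J|}\qquad\text{for $s\in E$ and $|J|\leqslant\theta L/2$.}
\end{equation}

Enlarge $y_0$ so that $y_0^2\geqslant\ln(2/\theta)$. For large $n$, \eqref{post} shows that the rule is $y$-opaque whenever $y_0\leqslant y\leqslant\ln\ln n$. The procedure of Appendix A then runs for $\log^* n-C$ slots with no skips, which proves the first bound. For $p<q$, Theorem \ref{upper} with $K=1$ gives the matching upper bound.

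\medskip
\textit{The policy iMW}: A user $i\geqslant2$ wins a channel only with positive weight, so $|J_i|\leqslant Q_i$. Suppose that such a user has $Q_i\geqslant m$, that the first $\min\{m,|J_i|\}$ of its channels are OFF, and that it has an arrival. Then $\mu_i\leqslant Q_i-m$, and its next queue length is at least $m+1$.

Define $\nu_0=n-1$ and $\nu_{m+1}=(p/8)(\theta/2)^m\nu_m$. Let $b=\lceil c\sqrt{\ln n}\rceil$. For small $c$ and large $n$, we have $\nu_b\geqslant\sqrt n$ and $b\leqslant\theta L/2$.

Let $m<b$, and suppose that at least $\nu_m$ users $i\geqslant2$ have $Q_i(t-b+m)\geqslant m$. This is true for $m=0$. By \eqref{chernoff}, at least $\nu_m/4$ of them send a report in $E$, except with probability $e^{-\sqrt n/16}$. Given all reports, \eqref{post} shows that each of these users independently experiences the event described above with probability at least $p(\theta/2)^m$. So at least $\nu_{m+1}$ users $i\geqslant2$ have $Q_i(t-b+m+1)\geqslant m+1$, except with probability $e^{-\sqrt n/4}$.

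By induction, $\max_iQ_i(t)\geqslant b$ with probability at least $1-2be^{-\sqrt n/16}$.

\medskip
\textit{The policy MW}: The weight of a user is the same on all channels of a subband, so each subband goes to a single user. In the $b=\lfloor L/2\rfloor$ slots before $t$, at least $n/2$ users therefore get no channel.

A given user has fewer than $pb/2$ arrivals in these slots with probability at most $e^{-pb/8}$, which tends to zero. By Markov's inequality, fewer than $n/2$ users have so few arrivals, with probability tending to one. Some unserved user then has $Q_i(t)\geqslant pb/2$. \qed

\section*{Appendix F}

\textbf{Proof of Lemma \ref{blocks}:}

Fix a level and drop its index. Put $k=dg\leqslant7dx$ and $w=|W|\geqslant n/(2x)$, and recall that $x\geqslant D$. For $1\leqslant s\leqslant2n/x^3$ and large $D$,
\[
\rho_s:=\frac{edsk}{w}\leqslant\frac{28ed^2}{x}\leqslant\frac1e .
\]
In particular $sk<w$. Choose the blocks independently and uniformly, drawing the channels of each block one at a time without replacement.

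Fix a set of $s$ users. Each of their $sk$ draws falls in an earlier block of the set with conditional probability at most $(s-1)k/(w-k)\leqslant sk/w$. Their blocks cover fewer than $(k-g)s$ channels only if at least $gs$ draws do so. This has probability at most
\[
\binom{sk}{sg}\Big(\frac{sk}w\Big)^{sg}\leqslant\rho_s^{sg}.
\]

There are at most $(en/s)^s$ sets of $s$ users, and $(en/s)\rho_s\leqslant14e^2d^2x^2$. The probability that some set fails is therefore at most
\[
\sum_{s\geqslant1}\big(14e^2d^2x^2e^{1-6x}\big)^s ,
\]
which is less than one for large $D$. So there are blocks for which every set of $s\leqslant2n/x^3$ users covers at least $(d-1)gs$ channels. Hall's theorem, applied to $(d-1)g$ copies of each user, gives the required disjoint subsets. \qed

\begin{thebibliography}{99}

\bibitem{tas} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

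\bibitem{bod1} S. Bodas, S. Shakkottai, L. Ying and R. Srikant, ``Scheduling in multi-channel wireless networks: Rate function optimality in the small-buffer regime,'' in \emph{Proc. ACM SIGMETRICS}, 2009.

\bibitem{bod2} S. Bodas, S. Shakkottai, L. Ying and R. Srikant, ``Low-complexity scheduling algorithms for multi-channel downlink wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{lin} M. Sharma and X. Lin, ``OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes,'' in \emph{Proc. ITA Workshop}, 2011.

\bibitem{ji} B. Ji, G. R. Gupta, X. Lin and N. B. Shroff, ``Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, 2014, arXiv:1301.3598.

\bibitem{ms} S. Mondal and V. Sharma, ``Scheduling under fading and partial channel information,'' arXiv:1210.7837, 2012.

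\bibitem{ouy} W. Ouyang, S. Murugesan, A. Eryilmaz and N. B. Shroff, ``Scheduling with rate adaptation under incomplete knowledge of channel/estimator statistics,'' arXiv:1008.1828, 2010.

\bibitem{ying} M. Ouyang and L. Ying, ``Approaching throughput optimality with limited feedback in multichannel wireless downlink networks,'' \emph{IEEE/ACM Trans. Netw.}, 2013.

\bibitem{gop} A. Gopalan, C. Caramanis and S. Shakkottai, ``Wireless scheduling with partial information: Large deviations and optimality,'' technical report, 2011.

\bibitem{neely} M. J. Neely, ``Delay analysis for max weight opportunistic scheduling in wireless systems,'' arXiv:0806.2345, 2008.

\bibitem{lw} C. Lenzen and R. Wattenhofer, ``Tight bounds for parallel randomized load balancing,'' in \emph{Proc. ACM STOC}, 2011, arXiv:1102.5425.

\bibitem{ghm} O. Grossman, B. Haeupler and S. Mohanty, ``Algorithms for noisy broadcast under erasures,'' arXiv:1808.00838, 2018.

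\bibitem{fpss} D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, ``Space efficient hash tables with worst case constant access time,'' \emph{Theory Comput. Syst.}, vol. 38, 2005.

\end{thebibliography}

\end{document}
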